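# How complex can a quantum state be if its conditional correlations are short-range in every product basis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decay of conditional mutual information (CMI) in a measurement distribution yields compact neural representations of the magnitudes of a wavefunction. Phases are invisible in a single basis, but the statistics in all product bases determine the state. Does decay in all of them control the whole wavefunction? We answer this for $n=L^D$ qubits on a cubic lattice of fixed dimension $D$, assuming exponential decay, with a polynomial prefactor, for every tripartition of the lattice. For $D\ge2$ we construct such states with half-system entanglement $\Omega(L^{D-1/D}\log n)$. Any network approximating them, in any product basis, needs $n^{\Omega(L^{D-1/D})}$ bits to describe. We prove matching upper bounds. For $D=1$, polynomial-size networks suffice and the largest possible entanglement is $\Theta(\log^2 n)$. If decay is assumed for arbitrary triples of regions, the optimal network size for $D\geq 2$ becomes $\exp(\Theta(\log^{D^2}n))$.

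## I. Introduction

A neural quantum state is a network that receives a bit string $x$ and returns an amplitude $\psi(x)$. Yang, Soleimanifar, Bergamaschi and Preskill [1] found a physical condition under which such networks can be small. If the CMI of $p(x)=|\psi(x)|^2$ decays exponentially for suitable regions of a $D$-dimensional lattice, then a network of width $n^{O(\log^{D-1}n)}$ approximates $p$. If the amplitudes are also non-negative, the state obeys an area law up to a logarithm.

These results leave out the phases, and understanding them is the first open problem in [1]. No condition on $p$ alone can help, because $2^{-n/2}\sum_x\pm|x\rangle$ has a uniform distribution for every choice of signs. A change of local basis, however, turns phases into magnitudes. The natural way to extend the theory is therefore to require short-range conditional correlations in *every* product basis. We determine how far this extension goes.

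**Result 1.** For $D\ge 2$, there are states that satisfy the conditional independence hypothesis of [1] in every product basis, yet have entanglement $\Omega(L^{D-1/D}\log n)$ and require networks of description length $n^{\Omega(L^{D-1/D})}$ in every product basis.

In two dimensions, the magnitudes of these states have networks of size $n^{O(\log n)}$, while the states need $\exp(\Omega(n^{3/4}\log n))$ bits. At the cost of the factor $\log n$, they can be chosen in the degenerate ground space of a gapped, sign-free local Hamiltonian. See Theorem II.3, proved in Appendix B.

**Result 2.** Both bounds are optimal among states whose CMI decays exponentially, with a polynomial prefactor, for all tripartitions and all product bases. In one dimension, every such state has a polynomial-size network with one hidden layer, phases included.

See Theorem III.1, proved in Appendix C. No sign condition or Hamiltonian is assumed.

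**Result 3.** If the same decay holds with arbitrary regions traced out, then for $D\ge2$ the worst-case network size is $\exp(\Theta(\log^{D^2}n))$ and the worst-case entanglement is $\Theta(L^{D-1}\log^Dn)$.

Even this stronger hypothesis does not recover the sign-free bounds of [1].

Several earlier works are close to ours. Aizenman and Warzel [2] prove area-law-type bounds from decorrelation assumptions imposed on both magnitudes and phases. Memory lower bounds for autoregressive networks appear in [3, 4], and [4] includes a contribution from phases. Gupta, He and O'Donnell [5] showed that non-adaptive single-qubit measurements can fail to distinguish a superposition from a mixture, and Du et al. [6] hide a relative phase from shallow circuits. We use the mechanism of [5], namely small cross terms in every product basis. The new problem is to find how much information can be hidden in this way on a lattice while conditional correlations stay short-range at all distances.

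## II. Phases hidden from conditional correlations

Let $\Lambda=\{0,\dots,L-1\}^D$, with $D$ fixed, $L$ large and even, and $n=L^D$. Distances are in the $\ell_\infty$ norm and logarithms are in base two. We write $S(\psi)$ for the entanglement entropy between $\{v:v_1<L/2\}$ and its complement. A product basis $b$ is a choice of an orthonormal basis for each qubit, and $I_b$ denotes the classical CMI of the outcomes in that basis.

**Definition II.1** (Conditional independence in every product basis). Consider the bound
$$
I_b(\mathsf A:\mathsf C|\mathsf B)\le n^a\,2^{-\mathrm{dist}(\mathsf A,\mathsf C)/\xi}\quad\text{for every product basis } b. \tag{1}
$$
A pure state belongs to $\mathcal M(a,\xi)$ if (1) holds for all tripartitions $\mathsf A\sqcup\mathsf B\sqcup\mathsf C=\Lambda$. It belongs to the smaller class $\mathcal U(a,\xi)$ if (1) holds for all disjoint $\mathsf A,\mathsf B,\mathsf C\subseteq\Lambda$.

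In a single basis, (1) is the form of the hypothesis used in [1, Theorem B.1]. The area law in [1] uses tripartitions of $\Lambda$. The network construction there also traces out blocks of sites one at a time. If this is done in reverse lexicographic order, the remaining region is always *monotone*: whenever it contains $v$, it contains every site that is coordinatewise at most $v$. Our main example satisfies (1) for every tripartition of every monotone region, so that construction applies to its magnitudes in every product basis.

Our lower bounds do not depend on the architecture. A *representation scheme* is any map, fixed in advance, from bit strings $\sigma$ to normalized states $|v_\sigma\rangle$. For example, $\sigma$ may list the architecture and the finite-precision weights of a network.

**Definition II.2** (Hardness). A state $\psi$ is *$K$-hard* for a scheme if $|\langle v_\sigma|U|\psi\rangle|\le2^{-K}$ for every string $\sigma$ of length at most $2^K$ and every product $U$ of single-qubit unitaries.

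**Theorem II.3** (Complex states with short-range conditional correlations). *For each $D$ there are constants $a,\xi$ such that the following states exist, for all large even $L$ and every representation scheme.*

**(a)** *For $D\ge2$: a state satisfying (1) for every tripartition of every monotone region, which is $K$-hard and has $S(\psi)\ge K$, where $K=\Omega(L^{D-1/D}\log n)$.*

**(b)** *For $D\ge2$: a state as in (a), with $K=\Omega(L^{D-1/D})$ and with $n^a$ in (1) replaced by $O(|\mathsf A|^{3/2})$. It lies in the degenerate ground space of a sign-free, commuting-projector Hamiltonian with constant range and gap at least one.*

**(c)** *For $D\ge2$: a state in $\mathcal U(a,\xi)$ which is $\Omega(\log^{D^2}n)$-hard and has $S(\psi)=\Omega(L^{D-1}\log^Dn)$.*

**(d)** *For $D=1$: a state in $\mathcal M(a,\xi)$ with $S(\psi)=\Omega(\log^2n)$.*

The construction superposes the words of a classical code with arbitrary signs. Each symbol is stored in a state from which every product measurement is likely to reveal it. Two codewords that differ on $m$ qubits then interfere with strength only $2^{-\Omega(m)}$.

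Since (1) never requires accuracy better than $2^{-O(L)}$, it suffices that codewords differ on $\Omega(L)$ qubits. That many qubits fit in a cube of side $\ell\approx L^{1/D}$. To keep the classical CMI short-range we use a code with local constraints, which can store about $\ell^{D-1}$ bits per cube. Altogether this gives $L^D/\ell=L^{D-1/D}$ bits, on which the sign can be any function.

The code parameters saturate the classical tradeoff of Bravyi, Poulin and Terhal [7]. Optimal local codes are already known [8, 9]; we give a version whose causal structure also handles traced-out regions. Stability of CMI decay under weak noise was proved for Gibbs distributions in [10]. We need it for hard constraints, and use the two-copy disagreement argument of van den Berg [11]. The final counting step is in the spirit of [12].

## III. Limits on hidden phases

We consider networks with one hidden ReLU layer, weights of $O(\log n)$ bits, and two linear outputs $F(x),G(x)$. Such a network represents the vector with entries $e^{F(x)+iG(x)}$.

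**Theorem III.1** (Matching upper bounds). *Fix $D,a,\xi$ and $c>0$. In any product basis, every state in the following classes is represented to Euclidean error $n^{-c}$ by such a network, with width and entanglement bounded as shown.*

| Class | $\log(\text{width})$ | $S(\psi)$ |
|---|---|---|
| $\mathcal M(a,\xi)$, $D=1$ | $O(\log n)$ | $O(\log^2n)$ |
| $\mathcal M(a,\xi)$, $D\ge2$ | $O(L^{D-1/D}\log n)$ | $O(L^{D-1/D}\log n)$ |
| $\mathcal U(a,\xi)$ | $O(\log^{D^2}n)$ | $O(L^{D-1}\log^Dn)$ |

The proof starts from tomography on a region $\mathsf Q$, which amplifies errors by at most $3^{|\mathsf Q|}$. It follows that the phase change caused by resampling $\mathsf Q$ depends, up to a small error, only on sites within distance $O(|\mathsf Q|+\log n)$. We then erase a configuration by resampling larger and larger boxes, and multiply the phase changes along the way.

Testing relative phases along local moves is also the idea behind the certification protocol of [13]. For the class $\mathcal U$, we resample in a fixed number of parallel rounds, as in [14].

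**Remark III.2.** The bounds for $\mathcal M$ need less than all bases. Suppose the inequality in (1) holds only on average over a uniformly random Pauli basis. Then the entanglement bounds still hold, and the network bounds hold in all but a fraction $2/n$ of Pauli bases. This is shown at the end of Appendix C.

## IV. Outlook

*Unique ground states.* The Hamiltonian in Theorem II.3(b) is highly degenerate, and the signs are chosen inside its ground space. The example does not settle the question in [1] about unique gapped ground states.

*Intermediate hypotheses.* The class $\mathcal U$ includes decay of ordinary mutual information as the case $\mathsf B=\emptyset$. Does adding only this case to $\mathcal M$ give an area law up to logarithms?

*Learning.* Theorem III.1 is an existence statement. In one dimension each of its factors depends on $O(\log n)$ bits. Can these factors be learned efficiently from random Pauli measurements?

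## Appendix A: Preliminaries

We write $\mathrm{TV}$ for total variation distance. Distributions conditioned on null events are chosen arbitrarily, and the phase of $0$ is taken to be $1$.

**Fact A.1** (Standard inequalities). For distributions $p,q$ with $\tau=\mathrm{TV}(p,q)$,
$$
\tau\le\sqrt{D_{\rm KL}(p\|q)},\qquad \sum_x\sqrt{p(x)q(x)}\le\sqrt{1-\tau^2},\qquad \|\sqrt p-\sqrt q\|_2^2\le2\tau .
$$

**Fact A.2** (Continuity [15]). If two states on $XY$ are at trace distance at most $\tau\le1$ and $X$ has $m\ge1$ qubits, their conditional entropies $S(X|Y)$ differ by at most $2\tau m+(1+\tau)h(\frac{\tau}{1+\tau})\le4m\sqrt\tau$. Here $h$ is the binary entropy. In particular, a distribution within total variation distance $\tau$ of a Markov chain $\mathsf A-\mathsf B-\mathsf C$ has CMI at most $8|\mathsf A|\sqrt\tau$.

**Fact A.3** (Gilbert–Varshamov). For every $N\ge8$ there is a binary linear code of length $N$, dimension $\lfloor N/8\rfloor$ and distance at least $N/4$.

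**Fact A.4** (Linear maps on a line [16]). Every invertible linear map of $\mathbb F_2^m$ is computed by a circuit of depth at most $5m$ made of CNOT gates between neighboring bits on a line.

## Appendix B: Proof of Theorem II.3

Constants in this appendix depend only on $D$.

### 1. Symbols that every product measurement reveals

**Lemma B.1.** *Let $|\varphi_0\rangle=|000\rangle$ and $|\varphi_1\rangle=(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$. In every product basis,*
$$
\sum_x|\varphi_0(x)\varphi_1(x)|\le\kappa:=\sqrt{120/121}.
$$

*Proof.* Let $t$ be the total variation distance between the two outcome distributions. Let the $\pm1$-valued observable $\sigma_i$ measured on qubit $i$ have Bloch vector $(u_i,z_i)\in\mathbb R^2\times\mathbb R$. Direct calculation gives, for $i\ne j$,
$$
\langle\sigma_i\rangle_0-\langle\sigma_i\rangle_1=\tfrac23z_i,\qquad
\langle\sigma_i\sigma_j\rangle_1-\langle\sigma_i\sigma_j\rangle_0=\tfrac23u_i\cdot u_j-\tfrac43z_iz_j .
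$$
Both differences have modulus at most $2t$. The first gives $|z_i|\le3t$, so $|u_i|^2\ge1-9t^2$. Among three lines through the origin in a plane, two make an angle of at most $\pi/3$. Hence $|u_i\cdot u_j|\ge(1-9t^2)/2$ for some pair. The second difference now gives $2t\ge\frac13-15t^2$, so $t>1/11$. Apply Fact A.1. ∎

Tile the lattice, starting at the origin, by cubes of side $w\ge w_0$, where $w_0$ is a sufficiently large constant. We call the complete cubes *cells* and index them by integer vectors. Group the qubits of each cell into $N=\lfloor w^D/3\rfloor$ triples, and set all leftover qubits to $|0\rangle$. Define
$$
\lambda=\kappa^{N/8}=2^{-\Theta(w^D)},\qquad s=\lfloor\log(1/\lambda)\rfloor=\Theta(w^D).
$$

By Fact A.3, we can encode *symbols* $\alpha\in\mathbb F_2^s$ linearly as $N$-bit words at mutual distance at least $N/4$. Replacing each bit by $\varphi_0$ or $\varphi_1$ gives orthonormal cell states $\phi_\alpha$, with $\phi_0=|0\cdots0\rangle$. By Lemma B.1, in every product basis,
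$$
\sum_x|\phi_\alpha(x)\phi_{\alpha'}(x)|\le\lambda^2\qquad(\alpha\ne\alpha'). \tag{2}
$$
The left side bounds the probability, under $\phi_\alpha$, that the outcome is at least as likely under $\phi_{\alpha'}$. Therefore the maximum-likelihood decoder of a cell errs with probability at most $2^s\lambda^2\le\lambda$, whatever the symbol.

Let $\mathcal C$ be an $\mathbb F_2$-linear code with one symbol per cell. For signs $\theta:\mathcal C\to\{\pm1\}$, put
$$
|\Psi_\theta\rangle=|\mathcal C|^{-1/2}\sum_{c\in\mathcal C}\theta(c)\,|\phi_c\rangle,\qquad |\phi_c\rangle=\bigotimes_v|\phi_{c_v}\rangle .
$$
In a given product basis, let $p_\theta$ be the outcome distribution of $\Psi_\theta$, and let $\bar p$ be that of the uniform mixture of the states $\phi_c$.

Call $\mathcal C$ *$d$-protected* if it is a direct product, over disjoint sets of cells, of codes that each have at most $2^{sd}$ words and no nonzero word with fewer than $d$ nonzero symbols.

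**Lemma B.2.** *If $\mathcal C$ is $d$-protected, then $\mathrm{TV}(p_\theta,\bar p)\le n\lambda^d$ for all signs and all product bases.*

*Proof.* We may assume $n\lambda^d\le1$. Let $|e|$ count the nonzero symbols of a word $e$. Expanding the cross terms and using (2),
$$
\|p_\theta-\bar p\|_1\le\sum_{0\ne e\in\mathcal C}\lambda^{2|e|}\le(1+2^{sd}\lambda^{2d})^n-1\le(1+\lambda^d)^n-1\le2n\lambda^d.\qquad∎
$$

### 2. Conditional independence from causal codes

The *parents* of a cell $v$ are the cells in $v-\{1,2,3\}^D$. A code is *causal* if each symbol is either free or a prescribed linear function, possibly zero, of the symbols of its parents.

**Lemma B.3.** *There is a constant $c_0>0$ with the following property. Let $\mathcal C$ be causal and $d$-protected. For all signs, all product bases, and every tripartition of a monotone region with $r=\mathrm{dist}(\mathsf A,\mathsf C)\ge8w$, the state $\Psi_\theta$ satisfies*
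$$
I_b(\mathsf A:\mathsf C|\mathsf B)\le8|\mathsf A|\left(2|\mathsf A|\,2^{-c_0r}+n\lambda^d\right)^{1/2}. \tag{3}
$$

*Proof.* By Lemma B.2 and Fact A.2, it suffices to show
$$
\tau:=\mathrm{TV}(\bar p_{\mathsf{ABC}},\,\bar p_{\mathsf{AB}}\,\bar p_{\mathsf C|\mathsf B})\le2|\mathsf A|2^{-c_0r}.
$$
Qubits outside all cells have independent outcomes and can be discarded.

*Factorization.* Let $\mathsf R=\mathsf A\cup\mathsf B\cup\mathsf C$, and call a cell *full* if it lies in $\mathsf R$. By monotonicity, every parent of a cell meeting $\mathsf R$ is full. The joint law of $x_{\mathsf R}$ and the symbols of the full cells is therefore a product with one factor for each cell $v$ meeting $\mathsf R$. That factor depends only on $x_{v\cap\mathsf R}$, on the symbols of the parents of $v$, and on $c_v$ if $v$ is full. Call two cells *adjacent* if their indices are within distance $3$. The cells in any one factor are pairwise adjacent.

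*Two copies.* Let $y_v$ consist of $x_{v\cap(\mathsf A\cup\mathsf C)}$ and, if $v$ is full, $c_v$. Draw $x_{\mathsf B}$, and then draw two conditionally independent copies $y,y'$. Let $\Gamma$ be the union of those connected components of $\{v:y_v\ne y_v'\}$ that contain a cell meeting $\mathsf A$.

Exchanging $y$ and $y'$ on $\Gamma$ is an involution. It preserves their joint law, because the disagreeing cells of each factor lie in a single component. If no cell of $\Gamma$ meets $\mathsf C$, the exchange turns $(x_{\mathsf A},x_{\mathsf B},x_{\mathsf C})$ into $(x'_{\mathsf A},x_{\mathsf B},x_{\mathsf C})$. The latter triple has law $\bar p_{\mathsf{AB}}\bar p_{\mathsf C|\mathsf B}$. Thus $\tau\le\Pr[\Gamma\text{ meets }\mathsf C]$.

*Counting paths.* On this event, take a shortest path $v_0,\dots,v_m$ of disagreeing cells from a cell meeting $\mathsf A$ to a cell meeting $\mathsf C$. Its interior cells meet neither region. Since they disagree, they are full, lie in $\mathsf B$, and have $c_v\ne c'_v$. From $8w\le r\le(3m+1)w$ we get $m-1\ge j:=\lceil r/(6w)\rceil$.

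In each of $v_1,\dots,v_j$, the decoder applied to $x_v$ is wrong about $c_v$ or about $c'_v$. So one of the two copies has at least $j/2$ decoding errors on these cells. For either copy, conditional on its symbols, the errors are independent and each has probability at most $\lambda$. There are at most $|\mathsf A|7^{Dj}$ choices of $v_0,\dots,v_j$. Hence, for large $w_0$,
$$
\tau\le2|\mathsf A|\,(2\cdot7^D\lambda^{1/2})^j\le2|\mathsf A|\lambda^{j/4}\le2|\mathsf A|2^{-c_0r}.\qquad∎
$$

**Lemma B.4.** *For $D\geq2$ and $m\ge8$, there is a causal code in a cube of side $11Dm$ cells with $\lfloor m/8\rfloor^{D-1}$ free symbols and distance at least $m(m/4)^{D-1}$.*

*Proof.* Take a code of length $m$ from Fact A.3. Extend its encoder to an invertible map of $\mathbb F_2^m$, and implement that map by Fact A.4. The circuit acts on symbols bit by bit.

Start with an array of symbols indexed by $u\in\{0,\dots,m-1\}^{D-1}$. It is free where all coordinates are below $\lfloor m/8\rfloor$, and zero elsewhere. Apply the circuit along all lines in the first direction, then along all lines in the second, and so on. If the input is nonzero, the result has a nonzero bit plane. This plane is a word of the tensor product code, so it has weight at least $(m/4)^{D-1}$. Keep the array unchanged for $m$ further steps. The whole history takes fewer than $5Dm$ steps and has the claimed weight.

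Store entry $u$ at time $t$ in the cell $(u_1+2t,\dots,u_{D-1}+2t,t)$, and set all other cells to zero. An entry depends only on the entries at the previous time within distance one, and these are stored in its parents. ∎

### 3. Random signs

**Lemma B.5.** *Let $\{e_c\}$ be $2^{k}$ orthonormal $n$-qubit states, where $k\ge20\log n$. For uniformly random signs, $\Psi=2^{-k/2}\sum_c\theta(c)e_c$ is $(k/5)$-hard with probability $1-o(1)$. If the $e_c$ are the products of $2^{k/2}$ orthonormal states on each half, then $S(\Psi)\ge k/2-3$ with probability at least $3/4$.*

*Proof.* Put $t=2^{-k/4}$. For a fixed unit vector $v$, Hoeffding's inequality applied to the real and imaginary parts gives
$$
\Pr[|\langle v|\Psi\rangle|\ge t]\le4\exp(-2^{k/2}/4).
$$
Products of single-qubit unitaries have a $t$-net in operator norm of size $O(n/t)^{4n}=2^{O(n^2)}$. There are at most $2^{1+2^{k/5}}$ strings to consider. By a union bound, with probability $1-o(1)$ all overlaps in Definition II.2 are at most $2t\le2^{-k/5}$.

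For the second claim, let $M=2^{k/2}$. The reduced state $\rho$ on one half satisfies
$$
\mathbb E\operatorname{tr}\rho^2=M^{-4}\sum_{i,i',j,j'}\mathbb E[\theta_{ij}\theta_{i'j}\theta_{i'j'}\theta_{ij'}]\le2/M .
$$
Now use Markov's inequality and $S(\rho)\ge-\log\operatorname{tr}\rho^2$. ∎

### 4. The four examples

*Parts (a) and (b).* Take $w=\lceil\log n\rceil$ for (a) and $w=w_0$ for (b). Set $m=\lceil L^{1/D}/w\rceil$. Pack $\Theta((L/(mw))^D)$ disjoint copies of the cube of Lemma B.4 into the lattice, equally many in each half, and set all other symbols to zero. The resulting code is causal and $d$-protected with $d=m(m/4)^{D-1}$. Its dimension over $\mathbb F_2$ is
$$
k=\Theta\big((L/(mw))^D\,m^{D-1}\,w^D\big)=\Theta(w\,L^{D-1/D}).
$$
Lemma B.5 provides signs with the stated hardness and entanglement.

Since $w^Dd=\Omega(L)$ and $r\le L$, we have $n\lambda^d\le2^{-\Omega(r)}$. Thus (3) gives $I_b\le O(|\mathsf A|^{3/2})2^{-\Omega(r)}$ for $r\ge8w$. For $r<8w$, the trivial bound $I_b\le|\mathsf A|$ gives the required inequality in both cases.

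For (b), call a triple *occupied* if its configuration is not $000$. The Hamiltonian is the sum of the following projectors:

- $\mathbb 1-|\varphi_0\rangle\langle\varphi_0|-|\varphi_1\rangle\langle\varphi_1|$ on each triple, and $|1\rangle\langle1|$ on each leftover qubit;
- for each cell, the diagonal projector that vanishes exactly when the occupation patterns of the cell and its parents encode symbols obeying the rule of that cell.

These projectors commute, have constant range, and have non-positive off-diagonal entries. Their common kernel is the span of the states $\phi_c$.

In the remaining two parts, $w=\lceil\log n\rceil$ and the state is a tensor product of at most $n$ states $\Psi_\theta$ on disjoint sets of cells, with $|0\rangle$ elsewhere. CMI is additive over the factors. A factor contributes only if it meets both $\mathsf A$ and $\mathsf C$, in which case its diameter is at least $r$. As before, distances $r<8w$ are covered by the prefactor $n^a$.

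*Part (c).* Place $\Theta((L/w^D)^{D-1})$ disjoint pairs of cubes along the cut. Each cube has side $w^{D-1}$ cells, and the two cubes of a pair face each other from opposite halves, so that the pair has diameter $O(w^D)$. On each pair let all symbols be free. This code is $1$-protected and has dimension $k=2sw^{D(D-1)}=\Theta(w^{D^2})$.

Its mixture $\bar p$ is a product over cells, so its CMI vanishes for all disjoint regions with $r\ge w$. By Lemma B.2 and Fact A.2, a pair contributes at most $8n\sqrt{n\lambda}$. For a contributing pair, $r=O(w^D)$, so $\lambda\le2^{-\Omega(r)}$. This proves membership in $\mathcal U(a,\xi)$.

On all pairs but one, use the signs $(-1)^{c_{\rm left}\cdot c_{\rm right}}$. Each of these pairs has entanglement $k/2$, for a total of $\Omega(L^{D-1}w^D)$. Choose the signs on the last pair by Lemma B.5, taking $e_c$ to be $\phi_c$ tensored with all the other factors.

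*Part (d).* Number the cells contained in each half outward from the cut, starting at $1$. For $0\le j\le\log(L/w)-3$, put a repetition code on cells $2^j,\dots,2^{j+1}-1$ of each half. Couple the two repeated symbols $\alpha,\alpha'$ by the sign $(-1)^{\alpha\cdot\alpha'}$.

This factor is causal and $2^j$-protected, and has diameter $O(2^jw)$. Whenever it contributes, $\lambda^{2^j}\le2^{-\Omega(r)}$, so (3) gives (1). Each factor has entanglement $s=\Theta(\log n)$, and there are $\Theta(\log n)$ factors. ∎

## Appendix C: Proof of Theorem III.1

Fix a product basis and write $\psi(x)=\sqrt{p(x)}\,u(x)$ with $|u(x)|=1$. Let $\delta=n^{-\gamma}$ for a large constant $\gamma$, and now set $w=\lceil\xi(a+2\gamma)\log n\rceil$. For the triples covered by the hypothesis and any $t\ge0$,
$$
\mathrm{dist}(\mathsf A,\mathsf C)>w+t\quad\Longrightarrow\quad I_b(\mathsf A:\mathsf C|\mathsf B)\le\delta^22^{-t/\xi}. \tag{4}
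$$
Let $\mathsf Q^{+t}$ be the set of sites within distance $t$ of $\mathsf Q$, and put $\mathsf Q^*=\mathsf Q^{+(w+4\xi|\mathsf Q|)}$.

### 1. Phase changes are local

**Lemma C.1.** *Let $\psi\in\mathcal M(a,\xi)$ and $\mathsf Q\subseteq\Lambda$. There are functions $f_{\mathsf Q},f'_{\mathsf Q}$ of modulus one such that*
$$
\mathbb E_{x\sim p}\big|u(x)-f_{\mathsf Q}(x_{\mathsf Q^*})\,f'_{\mathsf Q}(x_{\Lambda\setminus\mathsf Q})\big|\le2\sqrt\delta .
$$

*Proof.* Measure $\mathsf B=\mathsf Q^*\setminus\mathsf Q$ and $\mathsf C=\Lambda\setminus\mathsf Q^*$ in the fixed basis, with outcomes $y$ and $z$. Let $\chi_{yz}$ be the density matrix of the pure state left on $\mathsf Q$, and let $\rho_y=\mathbb E_{z|y}\chi_{yz}$.

If $\mathsf Q$ is then measured in a Pauli basis $P$, the CMI is at most $\delta^216^{-|\mathsf Q|}$ by (4). Fact A.1 gives
$$
\mathbb E_{y,z}\sum_{e\in P}|\langle e|\chi_{yz}-\rho_y|e\rangle|\le2\delta\,4^{-|\mathsf Q|}.
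$$
For uniformly random $P$, every operator $X$ on $\mathsf Q$ satisfies the inversion formula [17]
$$
X=\mathbb E_P\sum_{e\in P}\langle e|X|e\rangle\bigotimes_{i\in\mathsf Q}\big(3|e_i\rangle\langle e_i|-\mathbb 1\big).
$$
Each tensor factor has trace norm $3$, so $\mathbb E\|\chi_{yz}-\rho_y\|_1\le2\delta$. Therefore
$$
\mathbb E\|\rho_y\|_\infty\ge\mathbb E\operatorname{tr}(\rho_y\chi_{yz})\ge1-\delta .
$$

Let $\alpha_y$ be a top eigenvector of $\rho_y$. Apply the projector $\sum_y|\alpha_y\rangle\langle\alpha_y|\otimes|y\rangle\langle y|$ to $\psi$. The result $\psi'$ satisfies $\|\psi-\psi'\|^2\le\delta$, and its amplitudes are $\alpha_y(x_{\mathsf Q})$ times a function of $(y,z)$. Take $f_{\mathsf Q}$ and $f'_{\mathsf Q}$ to be the phases of these two factors. By the triangle inequality,
$$
|\psi(x)|\,|u-f_{\mathsf Q}f'_{\mathsf Q}|\le2|\psi(x)-\psi'(x)|.
$$
Square, sum over $x$, and apply Cauchy–Schwarz. ∎

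**Definition C.2** (Erasure path). An *erasure path* consists of random maps $z_0,\dots,z_T$ from configurations to configurations, with $T\le n$, and fixed sets $\mathsf Q_t,\mathsf X_t\subseteq\Lambda$, such that:

1. $z_0$ is the identity and $z_T$ is a constant map;
2. for $x\sim p$ independent of the maps, the law of each $z_t(x)$ is within total variation distance $n\delta$ of $p$;
3. $z_{t-1}(x)$ and $z_t(x)$ agree outside $\mathsf Q_t$;
4. their restrictions to $\mathsf Q_t^*$ depend on $x$ only through $x_{\mathsf X_t}$.

**Lemma C.3.** *Let $\psi\in\mathcal M(a,\xi)$ have an erasure path. Suppose that a distribution $q(x)=\prod_{t=1}^Tq_t(x_{\mathsf X_t})$, with $0\le q_t\le1$, satisfies $D_{\rm KL}(p\|q)\le n\delta^2$. Then there is a unit vector*
$$
\tilde\psi(x)=\prod_{t=1}^Tg_t(x_{\mathsf X_t}),\qquad|g_t|\le1,\qquad\|\psi-\tilde\psi\|\le6n\delta^{1/4}. \tag{5}
$$

*Proof.* Writing $z_t$ for $z_t(x)$, we have
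$$
u(x)=u(z_T)\prod_{t=1}^T\frac{u(z_{t-1})}{u(z_t)}.
$$
In the $t$-th ratio, replace both occurrences of $u$ by $f_{\mathsf Q_t}f'_{\mathsf Q_t}$. By Lemma C.1 and property 2, each replacement costs at most $2\sqrt\delta+2n\delta$ in expectation. The factors $f'_{\mathsf Q_t}$ cancel by property 3. What remains of the ratio depends only on $x_{\mathsf X_t}$ by property 4.

Fix a realization of the maps whose error is at most the average, and absorb the constant $u(z_T)$ into one factor. This gives $\tilde u=\prod_tu_t(x_{\mathsf X_t})$ with $|u_t|=1$ and $\mathbb E_p|u-\tilde u|\le8n^2\sqrt\delta$. Set $g_t=\sqrt{q_t}\,u_t$. By Fact A.1,
$$
\|\psi-\tilde\psi\|\le(2\,\mathbb E_p|u-\tilde u|)^{1/2}+\|\sqrt p-\sqrt q\|_2\le6n\delta^{1/4}.\qquad∎
$$

**Lemma C.4.** *Assume (5), with $\gamma$ sufficiently large. Then $\psi$ is represented to error $n^{-c}$ by a network of width $\sum_t2^{|\mathsf X_t|}$. Moreover, $S(\psi)\le|\mathsf Z|+O(1)$, where $\mathsf Z$ is the union of the sets $\mathsf X_t$ that meet both halves.*

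*Proof.* The indicator of $x_{\mathsf X_t}=y$ equals $\max(0,1-\mathrm{Ham}(x_{\mathsf X_t},y))$. This is a single ReLU neuron, since the Hamming distance to a fixed $y$ is affine in $x$. Use one neuron for each pair $(t,y)$, with output weights $\ln\max(|g_t(y)|,2^{-n})$ and $\arg g_t(y)$.

The cutoff changes each amplitude by at most $2^{-n}$, hence the vector by at most $2^{-n/2}$. Rounding the weights to accuracy $\delta$ takes $O(\log n)$ bits per weight and changes the vector by $O(n\delta)$.

Once $x_{\mathsf Z}$ is fixed, $\tilde\psi$ is a product across the cut. Its Schmidt rank is therefore at most $2^{|\mathsf Z|}$. Fact A.2 transfers the entropy bound to $\psi$. ∎

It remains to construct the erasure paths and the distributions $q$.

### 2. The class $\mathcal M$

Let $\ell_k=2^kw$, and define the *walls* of level $k$ by
$$
\mathsf W_k=\{v\in\Lambda:\ (v_i\bmod\ell_k)\ge\ell_k-w\text{ for some }i\}.
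$$
Then $\Lambda=\mathsf W_0\supseteq\mathsf W_1\supseteq\cdots$. Stop at the first $k_*$ with $\ell_{k_*}-w\ge L$. Then $\mathsf W_{k_*}=\emptyset$ and $\ell_{k_*}\le4L$.

The complement of $\mathsf W_k$ is a union of boxes of side at most $\ell_k-w$, which we call the *rooms* of level $k$. Distinct rooms of one level are more than $w$ apart. Hence the boundary $\partial\mathsf Q=\mathsf Q^{+w}\setminus\mathsf Q$ of a level-$k$ room lies in $\mathsf W_k$. By (4),
$$
I(\mathsf Q:\Lambda\setminus\mathsf Q^{+w}\,|\,\partial\mathsf Q)\le\delta^2. \tag{6}
$$
List all rooms $\mathsf Q_1,\dots,\mathsf Q_T$ in order of increasing level. For large $L$ we have $T\le n$. If $\mathsf Q_t$ has level $k$, set
$$
\mathsf X_t=\mathsf W_{k-1}\cap(\mathsf Q_t^*)^{+\ell_k}.
$$

*The path.* For each room $\mathsf Q$ and each boundary value $y$, draw an independent filling from $p(x_{\mathsf Q}|x_{\partial\mathsf Q}=y)$. Step $t$ overwrites $\mathsf Q_t$ with the filling assigned to its current boundary value.

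Property 3 is immediate. Property 1 holds because the last room is $\Lambda$. Averaged over its fillings, each step is a stochastic map that moves $p$ by at most $\delta$ in total variation, by (6). Different steps use independent fillings, so property 2 follows from the triangle inequality.

For property 4, observe that $\mathsf W_j$ is untouched until level $j$ is complete. A room of level $j$ is therefore filled using the original values of $x$ on its boundary. During level $k$, every site is of one of two kinds:

- it lies in $\mathsf W_{k-1}$ and still holds its original value;
- it was last written as part of a room of level $k-1$ or $k$.

In both cases its value depends only on $x$ at sites of $\mathsf W_{k-1}$ within distance $\ell_k$.

*The magnitudes.* For a room $\mathsf Q_t$ of level $k$, put $q_t=p(x_{\mathsf Q_t\cap\mathsf W_{k-1}}|x_{\partial\mathsf Q_t})$. This depends only on $x_{\mathsf X_t}$. The sets $\mathsf Q_t\cap\mathsf W_{k-1}$ partition $\Lambda$. When they are generated in order of decreasing level, the earlier variables include $\partial\mathsf Q_t$ and lie outside $\mathsf Q_t$. Thus $q=\prod_tq_t$ is a distribution. The chain rule, data processing and (6) give $D_{\rm KL}(p\|q)\le n\delta^2$.

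*Counting sites.* A set $\mathsf X_t$ of level $k$ fits in a cube of side $h_k=\min(L,c_1\ell_k^D)$, for a constant $c_1\ge1$. Note that $h_k\ge\ell_k/4$. In any box whose sides are all at least $\ell_k/4$, the set $\mathsf W_{k-1}$ has density $O(w/\ell_k)$. Using $\ell_k\ge(h_k/c_1)^{1/D}$, we obtain
$$
|\mathsf X_t|=O(w\,h_k^D/\ell_k)=O(w\,h_k^{D-1/D})=O(L^{D-1/D}\log n).
$$
The level-$k$ sets that meet both halves lie within distance $h_k$ of the cut. Hence
$$
|\mathsf Z|=O(wL^{D-1})\sum_{k=1}^{k_*}\min\big(L/\ell_k,\ c_1\ell_k^{D-1}\big).
$$
For $D=1$ the sum has $O(\log n)$ bounded terms. For $D\ge2$, splitting it at $\ell_k=L^{1/D}$ bounds it by two geometric series, each $O(L^{1-1/D})$. Lemmas C.3 and C.4 now give the first two rows of the table.

### 3. The class $\mathcal U$

Partition $\Lambda$ into blocks $\mathsf G_1,\dots,\mathsf G_T$ of side $w$, truncated at the boundary. Two distinct blocks are *neighbors* if their index vectors are within distance one; otherwise they are more than $w$ apart. Color the blocks with $2^D$ ordered colors according to the parities of their indices, so that neighbors have different colors.

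For every block $\mathsf G$, every union $\mathsf J$ of its neighbors and every value $y$, draw an independent filling from $p(x_{\mathsf G}|x_{\mathsf J}=y)$. To define $z_t(x)$, erase the blocks $\mathsf G_1,\dots,\mathsf G_t$ from $x$ and refill them one color at a time. Each block receives the filling assigned to the union $\mathsf J$ of its neighbors that are currently present, with their current values. The same tables of fillings are used for every $t$.

For $x\sim p$, the law of $z_t(x)$ is the marginal of $p$ on the unerased blocks times one factor $p(x_{\mathsf G}|x_{\mathsf J})$ for each erased block. By the chain rule, the relative entropy of $p$ with respect to this law is a sum of at most $n$ terms
$$
I(\mathsf G:\text{present blocks outside }\mathsf J\,|\,\mathsf J).
$$
Each is at most $\delta^2$ by (4), which now applies with the absent blocks traced out. This gives property 2. Property 1 is clear. We take $q$ to be the law of $z_T(x)$, with $q_t$ the factor belonging to $\mathsf G_t$.

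By induction on the colors, the final value of a block depends only on the tables, and on the erasure pattern and the input within $2^D$ blocks of it. Properties 3 and 4 therefore hold with
$$
\mathsf Q_t=\text{the union of the blocks within index distance }2^D\text{ of }\mathsf G_t,\qquad\mathsf X_t=(\mathsf Q_t^*)^{+(2^D+1)w}.
$$
Since $|\mathsf Q_t|=O(w^D)$, each $\mathsf X_t$ has diameter $O(w^D)$. Thus $|\mathsf X_t|=O(w^{D^2})$ and $|\mathsf Z|=O(L^{D-1}w^D)$. Lemmas C.3 and C.4 give the last row of the table. ∎

### 4. Random Pauli bases

We finish with Remark III.2. The argument for $\mathcal M$ uses the hypothesis only twice per room: in (6), and in Lemma C.1. In Lemma C.1 it suffices, by Jensen's inequality, to bound the CMI on average over the Pauli basis on $\mathsf Q$.

Define $w$ and the rooms with $a+2$ in place of $a$, and choose the fixed basis to be a uniformly random Pauli basis. By Markov's inequality, each of these at most $2n$ bounds fails with probability at most $n^{-2}$. The argument therefore applies in all but a fraction $2/n$ of Pauli bases. One such basis is enough to bound $S(\psi)$. ∎
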